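# One Entry Away from Cooperation: Constant-Accuracy Nash Equilibria Need Quasi-Polynomial Time under ETH for PPAD

Claude

*Autonomous unpublished manuscript*

## Abstract

Vadori, Savani, Spooner and Ganesh (2022) proposed learning an update rule's coefficients from the signature of a game, building on a mirror effect between zero-sum and cooperative games. We show that, computationally, this mirror breaks one entry away from the two classes. A zero-sum bimatrix game with one altered payoff is known to be solvable exactly in polynomial time. In contrast, assume the exponential time hypothesis (ETH) for PPAD. We prove that, for an absolute constant $\varepsilon_0>0$, finding an $\varepsilon_0$-Nash equilibrium of an $n\times n$ game with payoffs in $[0,1]$ requires time $n^{\tilde\Omega(\log n)}$, even when the players' payoffs are equal in all entries but one. This matches the upper bound for arbitrary games, up to powers of $\log\log n$ in the exponent. Unconditionally, there are such games in which every $\varepsilon_0$-Nash equilibrium has support $\Omega(\log n)$. The proof shows that one entry can simulate any fixed continuous policy that mixes a constant number of cooperative games, and that one such policy can follow an encoded computation.

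## 1. Introduction

Zero-sum and cooperative games are the two basic settings in which learning reaches Nash equilibria (NE). Cheung and Piliouras (2020) found that multiplicative weights and its optimistic variant exchange behaviors between the two. Vadori et al. (2022) used this mirror effect to learn across mixtures of game types. They split a game into components, record their norms in a *signature*, and let a policy choose the update rule's coefficients from it. They noted that worst-case hardness rules out a universally efficient policy, which leaves open how close to the easy classes that hardness begins.

Near zero-sum games there is room to work. If $A+B$ has fixed rank, the game $(A,B)$ has a fully polynomial approximation scheme (Kannan and Theobald, 2010). At rank one an exact NE takes polynomial time (Adsul et al., 2021), although exact computation is PPAD-hard at rank three (Mehta, 2014).

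The cooperative side looks easier still. When $A=B$, a largest entry is a pure NE, and it remains an approximate NE when all entries of $A-B$ are small. Candogan et al. (2013) study dynamics in that regime. We therefore ask: ***how much conflict can be added to a cooperative game before approximate equilibria become hard to reach?***

We show that one entry is already too much. For general games, Lipton et al. (2003) find an $\varepsilon$-NE in time $n^{O(\log n/\varepsilon^2)}$. Rubinstein (2016) proved a lower bound of $n^{\log^{1-o(1)}n}$ at small constant accuracy under ETH for PPAD, and Golowich (2026) studies the dependence on $\varepsilon$. Rubinstein's games, like those of Babichenko et al. (2016), force randomization with a large zero-sum component due to Althöfer (1994), which we cannot use.

Other hardness results with shared objectives either demand a symmetric equilibrium (Ghosh and Hollender, 2024) or use an opposing team with a growing number of variables (Bernasconi et al., 2026; Anagnostides et al., 2026). We know of no published lower bound for finding an arbitrary approximate NE when $A-B$ has bounded rank.

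**Contributions.** **(1)** Under ETH for PPAD, we prove a nearly tight quasi-polynomial lower bound, at a small constant accuracy, for games whose payoff matrices differ in one entry (theorem 4.1 and corollary 4.2). **(2)** We prove an unconditional $\Omega(\log n)$ support lower bound in the same class (theorem 4.3). **(3)** We introduce *steered games* and show that one entry simulates any fixed steering policy (theorem 2.3). Consequently, at constant accuracy, every fixed rank of $A-B$ reduces to a single entry (corollary 2.4).

Our proof uses neither Rubinstein's theorem nor the PCP theorem. The two substantial results it imports are stated in appendix A. Proofs not given in the text are in appendix B.

## 2. Steered Games: Simulating a Policy with One Entry

**Setting and notations.** The players receive $x^TAy$ and $x^TBy$ for mixed strategies $x,y$. An *$\varepsilon$-NE* is a profile at which neither can gain more than $\varepsilon$ by deviating. An action is *used* if it has positive probability. A profile is *$\varepsilon$-well-supported* if every used action is within $\varepsilon$ of a best response. A *one-entry game* is a square game with payoffs in $[0,1]$ in which $A-B$ has exactly one nonzero entry. We write $|\cdot|$ for the Euclidean norm and $t_+=\max(t,0)$.

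**Definition 2.1 (steered game).** A steered game consists of matrices $C_1,\dots,C_r$ of equal size with entries in $[-1,1]$, and a continuous *policy* $F:[-1,1]^r\to\mathbb R^r$. The *observation* at $(x,y)$ is $o=(x^TC_ly)_{l\le r}$. The profile is an *$\varepsilon$-solution* if it is $\varepsilon$-well-supported in the cooperative game $\sum_lF_l(o)C_l$. The weights $F_l(o)$ stay fixed when a deviation is evaluated.

Any constant bound on the entries will do, since we can rescale and adjust $F$.

**Key insights.** Influence in a cooperative game is reciprocal: whatever reads $o$ and sets the weights also pushes back on $o$. This difficulty is familiar from Fearnley et al. (2024) and Bernasconi and Castiglioni (2026). We handle it in two steps.

1. A rapidly oscillating potential makes the push-back negligible at all critical points in the unit ball. The oscillation is a corrugation, as in convex integration (Gromov, 1986).
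2. The single conflicting entry detects play outside the ball, and responds by deforming the potential into one whose only critical point is the origin.

**Lemma 2.2 (one-way potential).** Let $\mathbb B=\{o\in\mathbb R^r:|o|\le1/10\}$, let $F:\mathbb R^r\to\mathbb B$ be smooth, and let $\varepsilon>0$. There is a family
$$\Psi_\rho(z,o)=\alpha(\rho)\langle p,o\rangle+G_\rho(z),\qquad \rho\in[0,1],\quad z\in\mathbb R^{4r+1},$$
smooth in $z$ and continuous and piecewise linear in $\rho$, where $p$ denotes the first $r$ coordinates of $z$, such that for all $o\in\mathbb B$:

1. $\nabla_z\Psi_\rho(z,o)\ne0$ for all $\rho$ whenever $|z|=1$;
2. $\alpha(0)=1$, and every critical point of $\Psi_0(\cdot,o)$ in the unit ball has $|p-F(o)|<\varepsilon$;
3. $\Psi_1(z,o)=-|z|^2$.

**Theorem 2.3 (one entry simulates a policy).** Fix $r$, $F$ and $\varepsilon>0$. There is $\varepsilon'>0$ with the following property. Every rational steered game with policy $F$ and at most $n$ actions per player can be converted in polynomial time into a one-entry game with $O(n)$ actions per player. From any $\varepsilon'$-NE of that game one can compute, in polynomial time, an $\varepsilon$-solution whose supports are no larger.

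**Corollary 2.4 (collapse of fixed ranks).** For all fixed $k$ and $\varepsilon>0$ there is $\varepsilon'>0$ such that finding an $\varepsilon$-NE of a game with payoffs in $[0,1]$ and $\operatorname{rank}(A-B)\le k$ reduces in polynomial time to finding an $\varepsilon'$-NE of a one-entry game.

*Proof.* Among the minors of $B-A$ of order equal to its rank, take one of largest absolute value, and let $b_l^T$ be the rows of $B-A$ that it uses. Cramer's rule gives $B-A=\sum_la_lb_l^T$ with $\|a_l\|_\infty\le1$. Observe the matrices $a_l\mathbf 1^T$, and steer to $A+\sum_l(x^Ta_l)\mathbf 1b_l^T$. At $(x,y)$, each player's payoff differences in this game equal those in $(A,B)$. Apply theorem 2.3. ∎

## 3. Following a Computation with a Steered Game

We now build a hard steered game whose policy does not depend on the instance. Section 3.1 moves the players along a path. Section 3.2 uses this to force randomization, and section 3.3 uses it again to follow a computation. Throughout, $\delta=10^{-3}$.

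### 3.1 Tracks

**Definition 3.1 (track).** A track consists of:

- a directed graph with in-degrees and out-degrees at most one, a distinguished source $v_0$, and vertex *phases* in $\mathbb Z_{20}$ that increase by one along edges;
- for each player, a finite set of actions, each with a *label* and a phase $\tau$;
- for each player, vertex and label, an action with that label and that vertex's phase, called a *view* of the vertex;
- an *agreement* relation between row and column actions, under which views of equal or adjacent vertices agree, and agreeing actions have phases differing by at most one.

At $(x,y)$, the *score* of an action is its probability of agreeing with the opponent's action. Let $\sigma$ be the overall probability of agreement, and $\pi$ the phase distribution under $x$. Let $\omega\in[0,1]$ be one further observed quantity, the *approval*, to be specified in each application. Write $[d]\in\{-10,\dots,9\}$ for the representative of $d$ modulo 20, and set
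$$\gamma=\min\{1,\ 2\omega,\ \tfrac2\delta(\sigma-1+\delta)_+\},\qquad\theta=\max\{-1,4\gamma-3\},\qquad h(\tau)=\sum_{\tau'}\pi(\tau')[\tau-\tau'],$$
$$\ell(a)=3(1-2\gamma)_+\,\mathbf 1\{a\text{ is a view of }v_0\}+10^{-5}\,\theta\,h(\tau(a)).$$

The *track payoff* is $\mathbf 1\{a,b\text{ agree}\}+\ell(a)+\ell(b)$. It has the form of definition 2.1, with a policy independent of the track. The first term of $\ell$ is a *reset bonus* and the second is a *drive*. Play is driven forward on the path, backward near it, and to the start far from it, as in Hirsch et al. (1989).

**Definition 3.2 (anchor).** An anchor for $(x,y)$ is a directed path $W$ of at most seven vertices such that:

- for each player and label, some action with that label has score at least $0.99$;
- every action of score at least $1/2$ is a view of a vertex of $W$.

It is *clean* if it contains no source other than $v_0$, and a view of $v\in W$ agrees with a view of $v_0$ only when $v$ is $v_0$ or its successor.

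**Lemma 3.3 (following a track).** Suppose that at $(x,y)$:

- **(H1)** each used action is $10^{-6}$-optimal for the track payoff among actions with its label;
- **(H2)** if $\sigma>1-\delta$, there is an anchor;
- **(H3)** if only views of $v_0$ are used, then $\omega\ge1/2$.

Then $\omega>0$, and there is an anchor $W$ on whose views each player puts mass at least $1-2\delta$. If $W$ is clean, all used actions are views of $W$. If also $\omega\ge1/2$, they are all views of one sink in $W$.

### 3.2 Forcing uniform labels

Althöfer's gadget makes an opponent punish overused labels in $m$ dimensions at once, whereas a fixed policy controls only constantly many. We use a track as a clock that switches on cooperative Lagrange multipliers two at a time. The policy acts only on the current pair, and every solution has the clock at its last position.

**Proposition 3.4 (balancing).** Let $m$ be even. Consider a steered game whose actions have labels in $\{1,\dots,m\}$, with every label available to each player. Suppose that at every profile, changing one's own action changes the payoff by at most $1/2$.

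One can add $2^{O(m)}$ auxiliary choices to each action, with a new policy that depends only on the old one, so that the following holds for all $\varepsilon\le1/4$. At every $\varepsilon$-solution, both label distributions are within $4\varepsilon$ of uniform in $\ell_1$. Moreover, in the original game at the marginal profile, every used action is $\varepsilon$-optimal among those with its label.

### 3.3 A track with memory

Take an End-of-Line instance $(\mathsf S,\mathsf P)$ of size $s$ on $\{0,1\}^k$ (appendix A). Following Bennett (1973) and Rubinstein (2016), we first split each edge into reversible local steps.

Fix a circuit of fan-in two computing $\mathsf S(u)$, $\mathsf P(u)$ and the *flag* $\mathbf 1\{u=0\}$. Let $\operatorname{rec}(u)\in\{0,1\}^L$ list its wire values in topological order, inputs first. Here $L=O(s)$ is padded to a multiple of 20. Let $\operatorname{rec}_j(u)$ keep the first $j$ values and replace the rest by zeros.

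Set $D=\lceil\sqrt{2L}\rceil$. Let $\mathbb F$ be a field of characteristic two and size $m\in[2\cdot10^4D,\,4\cdot10^4D]$, and fix $I\subset\mathbb F$ of size $D$. A *memory* is a polynomial $Q$ over $\mathbb F$ in two variables, of degree less than $D$ in each. It is determined freely by its values on the *cells* $I\times I$.

Reserve two blocks $X,Y$ of $L$ cells each. Define steps $g_t$, $t\in\mathbb Z_{3L}$, in the following order.

- **Write**, for $j=1,\dots,L$: add to $Y_j$ the $j$-th $\mathsf S$-output cell of $X$ if $j\le k$, and otherwise gate $j$ evaluated on $Y$.
- **Erase**, for $j=L,\dots,1$: add to $X_j$ the $j$-th $\mathsf P$-output cell of $Y$ if $j\le k$, and otherwise gate $j$ evaluated on $X$.
- **Swap**, for $j=1,\dots,L$: exchange $X_j$ and $Y_j$.

Each step is an involution on the Boolean values of at most three cells.

**Definition 3.5 (configurations).** The *header cells* at time $t$ are those read or written by $g_{t-1}$ or $g_t$, together with the flag cell of $X$. There are at most seven. A *configuration* is a pair $(t,Q)$ whose header cells hold bits. Its *header* consists of $t$ and these bits, and its phase is $t\bmod20$.

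There is an edge $(t,Q)\to(t+1,g_tQ)$ whenever both ends are configurations, except that no edge enters a configuration with time $0$ and flag $1$.

A configuration is *valid* if its unreserved cells vanish and it meets every applicable condition:

- if $0\le t\le L$: $X=\operatorname{rec}(u)$ and $Y=\operatorname{rec}_t(\mathsf S(u))$ for some $u$;
- if $L\le t\le2L$: $Y=\operatorname{rec}(u)$ and $X=\operatorname{rec}_{2L-t}(\mathsf P(u))$ for some $u\ne0$;
- if $2L\le t<3L$: $(X,Y)$ results from the first $t-2L$ swaps on $(0,\operatorname{rec}(u))$ for some $u\ne0$.

The source $v_0$ is the valid configuration with $t=0$ and $u=0$.

**Proposition 3.6 (local End-of-Line).** At each time, validity is a conjunction of $O(s)$ constraints on at most three cells each. Every valid configuration has a successor, and has a predecessor unless it is $v_0$. An edge with exactly one valid end yields an End-of-Line solution.

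*Proof.* The constraints are Booleanity, gate equations, equalities and zero tests. A valid memory is Boolean, so only the exception in definition 3.5 can remove one of its edges. The last swap maps the valid configurations bijectively onto those at time $0$ other than $v_0$, all of which have flag $0$. This proves the second claim.

Every other step is a bijection between valid configurations, except those into and out of time $L$. There, validity at time $L$ implies validity of both neighbors. If a valid configuration at time $L-1$ has an invalid successor, then $\mathsf P(\mathsf S(u))\ne u$ or $\mathsf S(u)=0$. The latter implies the former, since $\mathsf P(0)=0\ne\mathsf S(0)$. If a valid configuration at time $L+1$ has an invalid predecessor, then $\mathsf S(\mathsf P(u))\ne u\ne0$. ∎

An action will describe only $O(\sqrt s)$ field elements, the square-root saving familiar from birthday repetition (Aaronson et al., 2014). For headers, write $\mathfrak h\prec\mathfrak h'$ if some edge goes from header $\mathfrak h$ to header $\mathfrak h'$. This can be decided by inspecting at most 14 cells. The difference $g_tQ-Q$ depends only on the header $\mathfrak h$ of $(t,Q)$, and we call it $\Delta_{\mathfrak h}$.

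**Definition 3.7 (memory track).** A row action consists of a header $\mathfrak h$, a label $i\in\mathbb F$, and claims for row $i$ and for the rows containing header cells. Each claim is a univariate polynomial of degree less than $D$, and the claims must give the header cells the values in $\mathfrak h$. A view of $(t,Q)$ has its header and claims the true rows $Q(i',\cdot)$. Column actions are defined symmetrically. Phases are inherited from the headers.

Actions with headers $\mathfrak h,\mathfrak h'$ agree if $\mathfrak h=\mathfrak h'$, $\mathfrak h\prec\mathfrak h'$ or $\mathfrak h'\prec\mathfrak h$, and at every crossing of a claimed row with a claimed column the two claims differ by the value of $0$, $\Delta_{\mathfrak h}$ or $\Delta_{\mathfrak h'}$, respectively.

**Lemma 3.8 (agreement gives an anchor).** In the memory track, suppose both label distributions are within $10^{-4}$ of uniform in $\ell_1$ and $\sigma>1-\delta$. Then there is an anchor.

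Validity needs no probabilistically checkable proof, because a best-responding player can point to a violated constraint. Appendix B.6 uses this to prove the following.

**Theorem 3.9 (a hard steered game).** There is a fixed policy with the following property. From an End-of-Line instance of size $s$ one can construct, in time $2^{O(\sqrt s\log s)}$, a steered game with this policy such that any $10^{-10}$-solution yields an End-of-Line solution in polynomial time.

## 4. Lower Bounds for One-Entry Games

**Theorem 4.1 (main theorem).** There is an absolute constant $\varepsilon_0>0$ with the following property. From an End-of-Line instance of size $s$ one can construct, in time $2^{O(\sqrt s\log s)}$, a one-entry game such that any $\varepsilon_0$-NE yields an End-of-Line solution, in time polynomial in the sizes of the game and the profile.

*Proof.* Apply theorem 2.3 to the fixed policy of theorem 3.9, with $\varepsilon=10^{-10}$. ∎

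**Corollary 4.2 (running time).** No polynomial-time algorithm finds an $\varepsilon_0$-NE of every one-entry game, unless End-of-Line is solvable in time $2^{O(\sqrt s\log s)}$. Under ETH for PPAD, there is a constant $c$ such that no algorithm does so in time $n^{\log n/(\log\log n)^c}$.

*Proof.* We have $\log n=O(\sqrt s\log s)$, which gives the first claim. The second running time would solve End-of-Line in time $2^{O(s/\log^{c-2}s)}$. ∎

Under this hypothesis, no update rule with polynomial-time iterations reaches best response gap $\varepsilon_0$ in polynomially many iterations on all one-entry games, whatever information sets its coefficients. Randomized or non-uniform rules are covered if the hypothesis is assumed for such algorithms.

The signature of Vadori et al. barely registers this hardness. Rescale the payoffs to $[1/2,1]$. Replacing $(A,A)$ by $(A,B)$ changes the Frobenius norm of each of the eight components by $O(1)$, while these norms sum to at least $n/2$. The normalized signature of a hard game is thus within $O(1/n)$ of that of a cooperative game.

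**Theorem 4.3 (support size).** After decreasing the constant $\varepsilon_0$ if necessary, there are arbitrarily large $n\times n$ one-entry games in which both players use $\Omega(\log n)$ actions at every $\varepsilon_0$-NE.

*Proof.* Apply proposition 3.4 to the zero game with one action per label. At every $1/4$-solution, each player uses at least $m/2$ labels. Theorem 2.3 gives a one-entry game with $n\le2^{O(m)}$ and the same support bound. ∎

This order is optimal by Lipton et al. (2003).

## 5. Conclusion and Future Research

One altered entry leaves a zero-sum game tractable. Under ETH for PPAD, it makes a cooperative game essentially as hard, at small constant accuracy, as an arbitrary game. The result concerns the worst case, and $\varepsilon_0$ comes from a compactness argument and is not explicit. We leave three questions open. **(1)** How large can $\varepsilon_0$ be? **(2)** Can the accuracy loss in corollary 2.4 be made polynomial in $k$ and $1/\varepsilon$? **(3)** Which efficiently computable features, beyond component norms, certify that a nearly cooperative game is easy?

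## A. Background

**End-of-Line.** The input is a pair of Boolean circuits $\mathsf S,\mathsf P:\{0,1\}^k\to\{0,1\}^k$, with $s$ wires in total and $\mathsf P(0)=0\ne\mathsf S(0)$. A solution is a string $u$ with $\mathsf P(\mathsf S(u))\ne u$ or $\mathsf S(\mathsf P(u))\ne u\ne0$. *ETH for PPAD* (Babichenko et al., 2016) asserts that, for some constant $c$, no algorithm solves this problem in time $2^{O(s/\log^cs)}$.

**Gradient homotopies (Parusiński, 1990).** Consider two gradient fields on the closed unit ball of $\mathbb R^N$, $N\ge2$, that do not vanish on its boundary and have the same degree there. Then they are joined by a continuous family of gradient fields that do not vanish on the boundary.

**Bivariate test (Polishchuk and Spielman, 1994).** We use the following special case. Let $I_1,I_2\subset\mathbb F$ have size $10D$. Let $(f_i)_{i\in I_1}$ and $(f'_j)_{j\in I_2}$ be polynomials of degree less than $D$, with $f_i(j)\ne f'_j(i)$ on less than $1/100$ of $I_1\times I_2$. Then some $Q$ of degree less than $D$ in each variable satisfies $Q(i,j)=f_i(j)=f'_j(i)$ on more than $49/50$ of $I_1\times I_2$.

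**Well-supported profiles (Chen et al., 2009).** With payoffs in $[0,1]$, a $\kappa^2/8$-NE yields a $\kappa$-well-supported profile. Delete the actions that are more than $\kappa/2$ from optimal, which have mass at most $\kappa/4$, and renormalize. The payoff of each action changes by at most $\kappa/4$.

## B. Proofs

### B.1 Proof of lemma 2.2

**Step 1: the potential.** Let $\beta$ be a real zero of the Bessel function $J_0$, so that $\int_0^{2\pi}e^{i\beta\sin t}dt=0$. Then
$$g(c,\xi)=\int_0^c\sin(\xi-\beta\sin t)\,dt$$
is periodic in both variables, so its derivatives are bounded.

Write $z=(p,q,\lambda,\nu,\chi)\in(\mathbb R^r)^4\times\mathbb R$. For small $\zeta>0$, put $\xi_l=\nu_l+\beta\sin(\zeta^{-3}\lambda_l)$ and
$$\Psi_0(z,o)=\langle p,o-q\rangle+\langle\lambda,q\rangle+\zeta\langle\xi,F(q)-\lambda\rangle+\zeta^2\sum_lg(\zeta^{-3}\lambda_l,\xi_l)\pm\tfrac12\chi^2.$$

**Step 2: critical points.** Differentiate in the coordinates $(p,q,\lambda,\xi,\chi)$. Uniformly for $|z|\le1$ and $o\in\mathbb B$,
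$$\partial_p\Psi_0=o-q,\qquad\partial_q\Psi_0=\lambda-p+O(\zeta),\qquad\zeta\,\partial_\lambda\Psi_0=\sin\nu+O(\zeta),$$
$$\zeta^{-1}\partial_\xi\Psi_0=F(q)-\lambda+O(\zeta),\qquad\partial_\chi\Psi_0=\pm\chi,$$
where the sine is taken coordinatewise. A critical point in the ball therefore equals $(F(o),o,F(o),0,0)+O(\zeta)$. For small $\zeta$ it has norm below $1/2$ and satisfies property 2.

**Step 3: degree.** The limiting field $(o-q,\lambda-p,\sin\nu,F(q)-\lambda,\pm\chi)$ has exactly one zero in the ball, and that zero is nondegenerate. Its degree on the sphere is thus $\pm1$, and the $O(\zeta)$ terms do not change it.

Undoing the positive scalings and returning to the coordinates $z$ multiplies the field by a triangular matrix with positive diagonal. Interpolating this matrix with the identity creates no zeros, so the degree is again unchanged. Choose the sign of $\chi^2$ so that this degree equals that of $-z$.

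**Step 4: the family.** Put $G_0=\Psi_0(\cdot,0)$. First decrease $\alpha$ from 1 to 0. This replaces $o$ by $\alpha o\in\mathbb B$, so property 1 holds along the way.

Then join $G_0$ to $-|z|^2$ by Parusiński's theorem. Nonvanishing on the sphere is an open condition in $C^1$. We may therefore replace this path by a piecewise linear one whose intermediate vertices are polynomials. All its functions are then smooth on $\mathbb R^{4r+1}$. ∎

### B.2 Proof of theorem 2.3

Rescale the matrices and the policy, and approximate the policy by a smooth one. At the cost of a constant factor in $\varepsilon$, we may assume that each vector $C(a,b)=(C_l(a,b))_l$ lies in $\mathbb B$ and that $F:\mathbb R^r\to\mathbb B$ is smooth. Take $\Psi$ from lemma 2.2.

**Step 1: constants.** By compactness there is $0<\varepsilon_1\le\min(\varepsilon,1/2)$ such that, for all $\rho$ and $o\in\mathbb B$:

- $\big||z|-1\big|\le\varepsilon_1$ implies $|\nabla_z\Psi_\rho|\ge\varepsilon_1$;
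- $|z|\le1$ and $|\nabla_z\Psi_0|\le\varepsilon_1$ imply $|p-F(o)|<\varepsilon$.

Let $\Lambda\ge1$ bound the norms of the gradient and Hessian of $\Psi_\rho(\cdot,o)$ on the cube $[-2,2]^{4r+1}$. Fix $M\ge2\Lambda^2/\varepsilon_1$.

Next we choose fine grids in the cube and in $[0,1]$, a large $K$, a small $\eta\le1/100$, and a tolerance $\kappa\le\eta/1000$. We write $\approx$ for equality up to an error that tends to zero with the mesh, $1/K$, $\eta$ and $K\kappa/\eta$, uniformly in the instance.

**Step 2: the game.** The *main rows* are pairs $(a,z)$ and the *main columns* are triples $(b,z',\rho)$, with $z,z',\rho$ on the grids. Put
$$U=\Psi_\rho(z,C(a,b))-M|z-z'|^2,\qquad\phi(z)=\mathbf 1\{|z|>1\}.$$
Add two rows and two columns, with the following common payoffs.

| | main column | column 0 | column 1 |
|---|---|---|---|
| main row | $U-K(1+\rho)^2$ | $3H$ | $3H+\eta(1+\phi(z))$ |
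| row 0 | $H$ | $2H$ | $2H$ |
| row 1 | $2K(1+\rho)/\eta-10H$ | $-10H/\eta$ | $-10H/\eta-1$ |

**The row player alone receives an additional $100H/\eta$ at (row 1, column 1).** The constant $H$ is so large that, in each entry, the terms without $H$ total at most $H/100$ in absolute value.

**Step 3: masses.** Take a $\kappa$-well-supported profile. Let $x_*,x_0,x_1$ and $y_*,y_0,y_1$ be the masses of the three groups, and let $y_c=y_0+y_1$. Let $\bar\phi$ be the conditional mean of $\phi$ on main rows, or zero if $x_*=0$. In units of $H$, and up to $0.01$:

- main rows earn $3y_c$, row 0 earns $1+y_c$, and row 1 earns $-10y_*+(100y_1-10y_c)/\eta$;
- main columns earn $x_0-10x_1$, and columns 0 and 1 earn $3x_*+2x_0-10x_1/\eta$.

In absolute units, column 0 earns exactly $d=x_1-\eta(1+\bar\phi)x_*$ more than column 1. We deduce four facts.

*(a) $d\le\kappa$.* Otherwise $y_1=0$, so row 1 is unused and $d\le0$. Hence $x_1\le2\eta x_*+\kappa<0.03$.

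*(b) $x_*\ge1/50$.* Otherwise $x_0\ge0.95$ and $10x_1/\eta\le0.41$, so main columns are unused. Then $y_c=1$ and row 0 is unused, a contradiction. Since a main row is used, comparison with row 0 also gives $y_c\ge0.49$.

*(c) $d\ge-\kappa$.* Otherwise $y_1=y_c\ge0.49$, and only row 1 is used.

*(d) $y_*\ge0.4$.* Otherwise row 0 is unused and $x_*\ge0.97$. By (c), $x_1\ge\eta x_*-\kappa$, so main columns beat the other two by more than $6H$.Now condition on main rows and columns. Up to constants, a main row earns $y_*\mathbb E\,U$ with error at most $\eta$, and a main column earns
$$x_*\big(\mathbb E\,U-K(\rho-\bar\phi)^2\big)$$
with error at most $4K\kappa/\eta$. Every used column therefore has $\rho\approx\bar\phi$. Up to errors $\approx0$, used rows are optimal for $U$, and used columns are optimal for $U$ among those with the same $\rho$.

**Step 4: the mean is nearly critical.** Let $\bar z$ be the mean of $z$. Put $o_a=\mathbb E_b\,C(a,b)$, so that $o=\mathbb E_a\,o_a$ is the observation of the marginal profile.

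Optimality in $z'$ gives $z'\approx\bar z$ for every used column. For a used row, $z$ is then approximately the maximizer over the cube of the strongly concave function
$$\Psi_{\bar\phi}(\cdot,o_a)-M|\cdot-\bar z|^2.$$
This maximizer lies within $\Lambda/M\le\varepsilon_1/2$ of $\bar z$.

If $|\bar z|\le3/2$, the maximizer is interior, so $2M(z-\bar z)\approx\nabla\Psi_{\bar\phi}(z,o_a)$. Average this relation. Since $\Psi$ is affine in its second argument, $|\nabla\Psi_{\bar\phi}(\bar z,o)|$ is at most $\Lambda^2/M$ plus an error $\approx0$. It is thus below $\varepsilon_1$, and step 1 gives $\big||\bar z|-1\big|>\varepsilon_1$.

Whether or not $|\bar z|\le3/2$, all used $z$ lie on the same side of the unit sphere as $\bar z$. So $\bar\phi\in\{0,1\}$. If $\bar\phi=1$, property 3 gives $z\approx\frac M{M+1}\bar z$. Averaging yields $\bar z\approx0$, a contradiction.

Hence $\bar\phi=0$ and $|\bar z|<1$. By step 1, every used row has $|p-F(o)|<2\varepsilon$. Every used column has $\alpha(\rho)\approx1$.

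**Step 5: conclusion.** Consider changing only $a$, or only $b$. Since $|C(a,b)|\le1/10$, the marginal profile is well-supported in $\sum_lF_l(o)C_l$ with tolerance $2\varepsilon/5$ plus an error $\approx0$. Fix the parameters so that this is less than $\varepsilon$.

All parameters are independent of the instance. The finitely many real constants in $U$ can be approximated by rationals and built into the reduction. Duplicate main actions to make the game square, and map both matrices to $[0,1]$ by one fixed increasing affine map. The conversion in appendix A supplies $\varepsilon'$. Deleting actions and taking marginals does not enlarge supports. ∎

### B.3 Proof of lemma 3.3

**Step 1: an anchor exists.** If only views of $v_0$ are used, then $\sigma=1$, and (H3) gives $\gamma=1$. If $\gamma=0$, the reset bonus of 3 forces exactly this situation. So $\gamma>0$, which means $\omega>0$ and $\sigma>1-\delta$.

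Let $W$ be an anchor. By Markov's inequality, actions of score below $1/2$ have mass at most $2\delta$. The drive varies by at most $2\cdot10^{-4}$. By (H1), every used action is therefore a view of $v_0$ or has score at least $0.98$, and in the latter case it is a view of $W$.

Suppose $\tau$ or $\tau+1$ is a phase of $W$. Then $\tau-9$ is not, so
$$h(\tau+1)-h(\tau)=1-20\,\pi(\tau-9)\ge1/2.\tag{1}$$
From now on assume that $W$ is clean.

**Step 2: $\gamma>1/2$.** Otherwise $\theta=-1$. Let $v$ be the last vertex of $W$ of which either player uses a view, and suppose it has a predecessor $v^-$.

By the phase condition and cleanness, any used opposing action that agrees with this view is a view of $v$ or $v^-$. Moving to the view of $v^-$ with the same label thus loses no agreement.

The move loses no reset bonus either. If the view of $v$ were also a view of $v_0$, cleanness would make $v$ the successor of $v_0$, whose phase is different. By (1) the move gains at least $5\cdot10^{-6}$, contradicting (H1).

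So $v$ is a source, and $v=v_0$. Only views of $v_0$ are then used, which gives $\gamma=1$, a contradiction.

**Step 3: agreement is nearly perfect.** The reset bonus now vanishes, so all used actions are views of $W$ with score at least $0.98$. Let $v$ be a median of $y$ along $W$. A row view in $W$ at distance at least two from $v$ has score at most $1/2$ and is unused. Column views of $v$ therefore have score 1. By (H1), $\sigma\ge1-\delta/2$.

**Step 4: the sink.** If $\omega\ge1/2$, then $\gamma=\theta=1$. Take the first vertex of $W$ with a used view. If it had a successor, moving there would lose no agreement and would gain at least $5\cdot10^{-6}$ by (1). It is thus a sink, and the only vertex of $W$ with used views. ∎

### B.4 Proof of proposition 3.4

We describe the construction for row labels. A second copy, with the roles exchanged, handles column labels. None of the deviations below affects the payoff of the other copy.

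**Step 1: the clock.** Split the labels into $m/2$ pairs, which become *active* in turn. Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. The active pair passes through five stages, each given by a cost and a matrix:
$$(3,\mathrm{Id}),\quad(3,-\mathrm{Id}),\quad(1,-\mathrm{Id}),\quad(1,J),\quad(1,\mathrm{Id}).$$
Earlier pairs have cost 1 and later pairs have cost 3. Each stage occupies seven consecutive clock positions.

At position $c$, let $k_i(c)$ be the cost of label $i$ and $N_c$ the stage's matrix. Let $V_c:\mathbb R^m\to\mathbb R^2$ be the restriction to the active pair.

The positions form a track with one label. Each position is its own view, and positions agree when they differ by at most one.

**Step 2: payoffs.** The row player additionally chooses a position $c$ and a *slack* $w\in\{0,\pm10e_1,\dots,\pm10e_m\}$. The column player chooses a position $c'$ and a *multiplier* $\mu\in\{-2,2\}^m$. The policy observes $\hat w=\mathbb E[V_{c'}w]$, and the clock's approval is $\omega=\Pr[w=0]$.

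When the row label is $i$, add the common payoff
$$\Big\langle\mu,\ e_i-\tfrac1m\mathbf 1+w+V_c^T(N_c-\mathrm{Id})\hat w\Big\rangle-\sum_jk_j(c')|w_j|+10^9\cdot(\text{track payoff of }c,c').$$
This uses constantly many bounded matrices, and the new policy does not depend on $m$. It depends on the original action only through its label, which proves the claim about optimality within labels.

**Step 3: the clock is anchored.** Take an $\varepsilon$-solution. Changing a clock position changes the other terms by at most 80, so (H1) holds.

If $\sigma>1-\delta$, each player has a position of score above $1-\delta$. Let $c_0$ be such a row position. Any row position of score at least $1/2$ shares an agreeing column with $c_0$, so it is within two of $c_0$. These row positions have mass at least $1-2\delta$, so any column position of score at least $1/2$ is within three of $c_0$. This gives (H2), and every anchor of this track is clean.

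At the first position all costs are 3, so nonzero slacks earn at most $-10$. This gives (H3). By lemma 3.3, $\omega>0$, and all used positions lie in at most two consecutive stages.

**Step 4: $\omega\ge1/2$.** Use bars for means. Let $d$ be the row label distribution minus the uniform one, so that $\|d\|_1\le2$. The coefficient of $\mu$ in the expected payoff is $f=d+R\bar w$, where $R$ is block diagonal over the pairs. It is the identity except possibly on one pair, where it equals the mean of $N_c$. If the two stages belong to different pairs, then $R=\mathrm{Id}$.

Optimality of the multiplier gives
$$\sum_iE_i\le\varepsilon,\qquad E_i:=2|f_i|-\bar\mu_if_i\ge0.\tag{2}$$

The slack $\pm10e_i$ earns $10(\pm\bar\mu_i-\bar k_i)$. Since the zero slack is used, $|\bar\mu_i|\le\bar k_i+\varepsilon/10$ for all $i$. If $\pm10e_i$ is used, then $\pm\bar\mu_i\ge\bar k_i-\varepsilon/10\ge0.9$. Opposite slacks are thus never both used, and $\|\bar w\|_1=10(1-\omega)$.

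Each pair $P$ falls under one of three cases.

- *Its mean cost is 3.* Then $\bar w_P=0$.
- *Its mean cost is 1 and its block is $a\,\mathrm{Id}+bJ$ with $|a|+|b|=1$.* Then $|\bar\mu_i|\le3/2$, so $|f_i|\le2E_i$. The inverse block has $\ell_1$ operator norm $1/(a^2+b^2)\le2$.
- *Its block is $-\mathrm{Id}$.* If $|\bar w_i|>|d_i|$, then $f_i=d_i-\bar w_i$ and $\bar\mu_i$ have opposite signs, so $|f_i|\le E_i/2$.

In all cases $\|\bar w_P\|_1\le2\|d_P\|_1+4\sum_{i\in P}E_i$. Summing gives $\|\bar w\|_1\le4+4\varepsilon\le5$, that is, $\omega\ge1/2$.

**Step 5: uniformity.** By lemma 3.3, both clocks are at the last position. All costs are 1 and $R=\mathrm{Id}$, so (2) gives $\|d+\bar w\|_1\le2\varepsilon$.

If $\bar w\le0$, the negative part of $d$ has $\ell_1$ norm at most $2\varepsilon$.

Otherwise some $\bar w_j>0$. Any label $i$ with $\bar w_i<0$ then has $\bar\mu_j-\bar\mu_i\ge1.8$, and is unused. So $d_i>0$ implies $\bar w_i\ge0$, and the positive part of $d$ has $\ell_1$ norm at most $2\varepsilon$.

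Since $d$ sums to zero, $\|d\|_1\le4\varepsilon$ in both cases. ∎

### B.5 Proof of lemma 3.8

Let $N[v]$ consist of $v$ and its neighbors. We use two facts, each valid for either player.

**(L)** A set of actions of mass at least $10^{-3}$ contains at least $10D$ labels. This follows from near-uniformity and $m\ge2\cdot10^4D$.

**(R)** Suppose a row action agrees with $D$ column actions that have one header and distinct labels $j$, and that each claim $Q(\cdot,j)$ for column $j$. Let $\Delta$ be the shift between the two headers in definition 3.7. Every claimed row matches $Q+\Delta$ at $D$ points, so it is a true row of $Q+\Delta$. The action is thus a view of the configuration with its own header and memory $Q+\Delta$. In particular, if the column actions are views of $v$, the row action is a view of a vertex of $N[v]$.

**Step 1: selecting rows and columns.** Agreement with a given action allows at most $3\cdot2^7=384$ headers. Row actions of score at least $1-2\delta$ have mass at least $1/2$, and some column action agrees with row mass above $1-\delta$. So one header carries mass at least $0.499/384>10^{-3}$ of such row actions. By (L), choose a set $\mathcal R$ of $10D$ of them with distinct labels.

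The column actions that disagree with at most a fraction $4\delta$ of $\mathcal R$ have mass at least $1/2$. In the same way, choose a set $\mathcal C$ of $10D$ of them with one header and distinct labels.

**Step 2: decoding.** Apply the bivariate test to the label columns of $\mathcal C$ and the label rows of $\mathcal R$, the latter shifted by $\Delta$. It returns a polynomial $Q$. A claimed column different from that of $Q$ is wrong on more than $9/10$ of the selected rows. So at least $97\%$ of $\mathcal C$ claim the correct label column.

At least $99\%$ of $\mathcal R$ agree with half of $\mathcal C$ or more. By (R), these are views of one configuration $v$.

Column actions that agree with at least half of $\mathcal R$ have mass at least $1-4\delta$. By (R), they are views of $N[v]$.

**Step 3: the anchor.** Every row view of $v$ now has score at least $1-4\delta$. A row action of score at least $1/2$ agrees with mass at least $0.16$ of views of a single vertex of $N[v]$. By (L) and (R), it is a view of a vertex within distance two of $v$.

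Let $v'$ be a median of the column mass on $N[v]$. A row view within distance two of $v$ but outside $N[v']$ has score at most $1/2+4\delta$. The row actions of score at least $3/4$, which have mass at least $1-4\delta$, are therefore views of $N[v']$.

Repeat the preceding argument for columns. Column views of $v'$ have score at least $1-4\delta$, and column actions of score at least $1/2$ are views within distance two of $v'$. Cycles have length at least 20, so the vertices within distance three of $v$ form a path, and this path is an anchor. ∎

### B.6 Proof of theorem 3.9

**Step 1: the game.** Use the memory track. In addition to her track action, the row player either *accepts* or makes a *complaint*.

A complaint names a time $t$ and one of its validity constraints. It claims polynomials of degree less than $D$ for the rows containing the constraint's cells, and the claimed values must violate the constraint. A column action *upholds* the complaint if it has time $t$ and its label column matches these rows at the crossings.

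Let $\Gamma$ equal $1/10$ for acceptance, 1 for an upheld complaint, and 0 otherwise. The approval $\omega$ is the probability of acceptance, and the common payoff is
$$\tfrac1{10}\big(\text{track payoff}+10^{-7}\,\Gamma\big).$$
Apply proposition 3.4 to this steered game.

Each action of the unbalanced game contains constantly many polynomials, so there are $m^{O(D)}$ actions. Balancing multiplies this by $2^{O(m)}$. The construction thus takes time $2^{O(\sqrt s\log s)}$, and its policy is fixed.

Take a $10^{-10}$-solution. Its labels are nearly uniform, so (L) holds and lemma 3.8 gives (H2). Track actions are optimal within their labels up to $10^{-9}+10^{-7}$, which gives (H1). Each used acceptance or complaint is $0.01$-optimal for $\Gamma$.

**Step 2: complaints test validity.** Suppose $y$ puts mass at least $1-2\delta$ on the views of a path $W$ of at most seven vertices. These vertices have distinct times.

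If they are all valid, any complaint has a false row for the vertex with its time, if there is one. Views of that vertex uphold the complaint for fewer than $D$ labels. By (L), it is upheld with probability at most $0.003$. Hence $\omega=1$. Taking $W=\{v_0\}$ proves (H3).

If they are all invalid, one of them has column mass at least $0.14$. A truthful complaint about it is upheld with at least this probability. Hence $\omega=0$.

**Step 3: the anchor contains a solution.** Lemma 3.3 gives an anchor $W$ and $\omega>0$. So $W$ is not entirely invalid.

Suppose it is entirely valid. By proposition 3.6 it contains no source other than $v_0$. A configuration with a view that agrees with a view of $v_0$ has time 0 or 1 and flag 1. If valid, it is $v_0$ or its successor. Thus $W$ is clean. Since $\omega=1$, lemma 3.3 places a sink in $W$, contradicting proposition 3.6.

So $W$ contains an edge with exactly one valid end.

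**Step 4: extraction.** Some $(t,Q)\in W$ has column mass at least $0.14$. For every time $t'$ and every $i\in I$, enumerate the polynomials $f$ of degree less than $D$. Keep the one that maximizes the mass of column actions with time $t'$ whose label column matches $f$ in row $i$.

At $t'=t$, the true row $Q(i,\cdot)$ collects mass at least $0.14$. Any other polynomial collects at most $0.003$, as in step 2. So $(t,Q)$ is among the $3L$ decoded candidates. Inspect six steps in each direction from each candidate to find an edge with exactly one valid end, and apply proposition 3.6. This takes time polynomial in the sizes of the game and the profile. ∎
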